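# How Much Can One Bundle Purchase Reveal About Customer Valuations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Problem definition:* A seller who learns from bundle sales sees choices rather than valuations. We ask how much statistical information must be lost if the seller may design the price menu but cannot use lotteries. *Methodology/results:* We work with additive Gaussian valuations. When every product has its own unknown mean, no menu has efficiency above $2/\pi$, and we determine the case of equality. The answer changes when products share parameters. For well-conditioned models, one fixed menu can retain nearly all the Fisher information in the valuations if and only if hiding any single product's valuation would lose little. This holds for a fixed number of mean and covariance parameters, and for any number of mean parameters when the covariance is known. As an application, one purchase among $I$ independent products reveals the customer's value for the whole catalog to within about $I^{1/4}$, against $I^{1/2}$ under separate selling. The exponent $1/4$ is optimal if customers may make small errors. *Managerial implications:* Bundle pricing cannot break the one-bit limit for individual products. For shared attributes, a sufficiently rich menu can replace direct measurement of willingness to pay.

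## 1. Introduction

A price menu is both a sales instrument and an experiment. Each choice places the customer's valuations in a polyhedron, and the seller shapes these polyhedra by setting prices. Chen et al. (2022) use this observation to estimate Gaussian valuations from bundle sales with the EM algorithm. Their convergence guarantee depends on a constant $\epsilon$, the share of information that survives in the least favorable direction. To interpret it, they imagine a menu whose polyhedra are so small that $\epsilon\approx1$.

This paper asks whether such menus exist. *When can a purchase be almost as informative as the valuations behind it?*

There is reason for doubt. A customer keeps her bundle if her values for its products rise or her values for other products fall, so every polyhedron contains a translated orthant. A menu has up to $2^I$ alternatives, but the seller cannot use them as an arbitrary code, because the customer chooses in her own interest. With independent valuations, separate selling and pure bundling both lose at least $1-2/\pi\approx36\%$ of the information about every mean parameter.

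We make three contributions.

- **A ceiling.** For every menu and every covariance matrix, $\epsilon\le2/\pi$. Equality requires independent valuations and separate selling at the means (Theorem 1).
- **A characterization.** Suppose products share parameters, and let $h$ be the largest share of information lost by hiding one product's valuation. The best menu loses at least $h/3$ and at most order $\sqrt h$, up to logarithms (Theorem 2). In particular, $o(I)$ balanced attribute effects can be learned at asymptotically full efficiency from one menu. The main tool is an exact simulation of a large family of noisy reports by ordinary bundle prices (Lemma 1).
- **A sharp exponent.** If customers may miss their best surplus by a fixed small amount, the best mean squared error for the value of the whole catalog is of order $\sqrt I$, up to one logarithm (Theorem 3).

## 2. Literature Review

Jedidi et al. (2003), Letham et al. (2014), and Chen et al. (2022) estimate valuations from bundle choices. Ma and Simchi-Levi (2022) show that bundle discounts can substitute for price variation. Our question concerns the best statistical efficiency over all menus.

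A second stream studies Gaussian samples observed through a convex partition. Fotakis et al. (2021) give sample bounds for the mean in terms of an information-preservation constant. Kalavasis et al. (2026) characterize identifiability and give an efficient algorithm. They take the partition as given. We determine when a partition generated by prices can be nearly lossless.

The constant $2/\pi$ for a dichotomized Gaussian is classical (Cox 1957). Kipnis and Duchi (2022) prove that it remains the limit when each observation contributes one adaptively chosen bit, whereas an unrestricted joint encoder loses nothing asymptotically. A menu is a joint encoder constrained by incentives. We show that it obeys the first limit for individual products and reaches the second for shared parameters. For linear models our condition is the leverage condition of Huber (1973).

Lotteries can elicit valuations exactly (Becker et al. 1964), and Azrieli et al. (2021) study elicitation by random mechanisms more generally. Repeated demand queries can also recover a bundle's value (Blumrosen and Nisan 2009). Our customer makes one choice and faces no risk.

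Several techniques are borrowed. The threshold argument behind Theorem 1 is that of the isolation lemma (Mulmuley et al. 1987). Obtaining logit choice from a Poisson process is standard in choice theory (Dagsvik 1994) and channel simulation (Li and El Gamal 2018). Appendix A.5 uses a two-scale variance argument in the spirit of Grunewald et al. (2009). The new step in Lemma 1 is a distribution of item prices that turns the customer's piecewise linear surplus into an exactly linear index.

## 3. Bundle Menus and Information Loss

There are $I\ge2$ products. A *menu* is a function $p:\{0,1\}^I\to\mathbb R\cup\{\infty\}$ with $p(0)=0$, where an infinite price marks a bundle that is not offered. A customer has valuations $V\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. She buys the single bundle $S$ that maximizes $s^\top V-p(s)$, which is almost surely unique. A *random menu* is drawn independently of $V$, shown to the customer before she chooses, and recorded with her choice.

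Write $Z=V-\mu$ and $\Omega=\Sigma^{-1}$, and let $\kappa$ be the condition number of $\Sigma$. We use $\mathrm{Id}$ for the identity matrix and $|\cdot|$ for the Euclidean norm. The positive constants $c$ and $C$ may change from line to line and are absolute unless indicated.

The pair $(\mu,\Sigma)$ depends smoothly on a parameter $\theta\in\mathbb R^k$. At the true parameter, the directional derivatives of the log density form the *score space* $\mathcal F$, assumed to have dimension $k$. Scores are centered polynomials in $Z$ of degree at most two, and they are linear when $\Sigma$ is known. If only data $D$ are observed, the score $f$ becomes $\mathbb E[f\mid D]$.

**Definition 1 (Information loss).** The loss of $D$ is
$$\ell(D)=\max_{f\in\mathcal F\setminus\{0\}}\frac{\mathbb E\operatorname{Var}(f\mid D)}{\operatorname{Var}f}.$$
The loss of a menu is $\ell(p,S)$, and $\ell^*$ is its infimum over fixed menus.

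Thus $N$ transactions carry at least the Fisher information of $(1-\ell)N$ complete valuation vectors. The loss is also the local convergence rate of the population EM algorithm (Dempster et al. 1977). As in locally optimal design (Chernoff 1953), the menu may depend on the parameter at which the loss is evaluated.

**Definition 2 (Leverage).** The leverage of the model is $h=\max_i\ell(V_{-i})$, where $V_{-i}$ omits product $i$.

## 4. Theoretical Properties

We first treat unrestricted means, then general models, and finally describe the construction. All proofs are in the appendix.

### 4.1. A Ceiling for Individual Products

Let $\theta=\mu$ and let $\Sigma$ be known. Then $1-\ell$ equals
$$\epsilon=\lambda_{\min}\Big(\operatorname{Var}\big(\mathbb E[\Sigma^{-1/2}Z\mid p,S]\big)\Big).$$
For a fixed menu, this is the best constant in Assumption 1 of Chen et al. (2022).

**Theorem 1 (Ceiling).** *Every menu, fixed or random, has $\epsilon\le2/\pi$. Equality holds if and only if $\Sigma$ is diagonal and, almost surely, $p(s)=s^\top\mu$ for all $s$.*

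To see the reason, hold $V_{-i}$ fixed and raise $V_i$. The purchase changes at most once, from the best bundle without product $i$ to the best bundle with it. However large the menu is, it asks only one threshold question about $V_i$.

### 4.2. When a Purchase Is Almost Fully Informative

Our main result says that this is the only obstruction.

**Theorem 2 (Characterization).**

1. *Every menu, fixed or random, has loss at least $h/3$.*
2. *In every model, $\ell^*\le C_{k,\kappa}\sqrt h\,\log^3(2/h)$.*
3. *If $\Sigma$ is known, then $\ell^*\le C_\kappa\sqrt h\,\log^2(2/h)$ for all $k$.*

*Consequently, along any sequence of models in which $\kappa$ is bounded and either $k$ is bounded or $\Sigma$ is known,*
$$\ell^*\to0\quad\Longleftrightarrow\quad h\to0.$$

**Example 1 (Attributes).** Let $\mu=X\theta$ and $\Sigma=\mathrm{Id}$. Then $h$ is the largest diagonal entry of $\Pi=X(X^\top X)^{-1}X^\top$. A balanced catalog has $h=k/I$, so full efficiency is attainable in the limit exactly when $k=o(I)$.

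**Example 2 (Unknown covariance).** Suppose the catalog consists of $m$ independent groups of fixed size, with a common unknown mean vector and covariance matrix. Hiding a whole group loses $1/m$, so $h\le1/m$. As $m$ grows, one menu becomes fully efficient for all means, variances, and correlations together.

**Example 3 (Conditioning matters).** Take two products with a common unknown mean, unit variances, and known correlation $r$. Then $h=(1-r)/2$ vanishes as $r\to1$. A purchase carries at most two bits, so the Gaussian rate–distortion bound gives $\ell^*\ge1/16$. Some restriction on $\Sigma$ is therefore necessary.

### 4.3. Constructing an Informative Menu

Think of the seller as listing many *plans*. Each plan has a fee, a price for each item, and a label. A bundle's price is its cost under the cheapest plan for that bundle, less a common constant. The purchased bundle then identifies the customer's favorite plan, and hence its label.

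The next lemma gives exact control over that label. For $L>0$, let $\bar z$ denote $z$ with each coordinate clipped to $[-L,L]$. For $\rho\in(0,1]$, set $a=\rho/(16L)$. For scalars $z$ and $|x|\le a$, define
$$g_x(z)=\begin{cases}(1-\rho)\mathbf 1\{z>0\}+\rho\left(\frac12+\frac z{4L}\right)+4Lx,&|z|<L,\\[2pt] \mathbf 1\{z>0\},&|z|\ge L.\end{cases}$$
This function is nondecreasing, takes values in $[0,1]$, and is within $\rho$ of $\mathbf 1\{z>0\}$. Call a bundle *$\eta$-optimal* if its surplus is within $\eta$ of the maximum.

**Lemma 1 (Exact simulation).** *Let $Q$ be a finite nonzero measure on a Euclidean space, and let $x(\cdot)$ map that space measurably into $[-a,a]^I$. There is a random menu with random labels $Y(s)$ such that the following hold for almost every valuation $\mu+z$.*

*(a) The label $Y=Y(S)$ has law proportional to $\exp(x(y)^\top\bar z)\,Q(dy)$.*

*(b) Given $Y=y$, the coordinates $S_i$ are independent with means $g_{x_i(y)}(z_i)$.*

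*(c) For every measurable $H\ge0$ and every $\eta\ge0$,*
$$\mathbb E\max_{s\ \eta\text{-optimal}}H(Y(s))\le e^{\eta/(4L)}\,\mathbb EH(Y).$$

To use the lemma, suppose we want to learn $W^\top Z$ for an $I\times k$ matrix $W$. Take $x(y)=Wy/\delta$ and $Q(dy)=e^{-|y|^2/(2\delta)}dy$. If we ignore the constraint $\|x\|_\infty\le a$, part (a) gives
$$Y\sim\mathcal N(W^\top\bar z,\ \delta\,\mathrm{Id}).$$
The purchase is then a report of the desired statistic with small Gaussian noise. When the rows of $W$ are short, the constraint rarely binds, even for small $\delta$. This is where leverage enters.

**Proposition 1 (Linear statistics).** *Suppose $\max_i\Sigma_{ii}\le1$ and $W^\top\Sigma W=\mathrm{Id}$, and let $b$ be the largest squared row norm of $W$. Set $L=4\sqrt{\log I}$ and suppose $\delta:=512\sqrt b\,(\log I)/\rho\le1$. Then Lemma 1 yields a random menu with*
$$\mathbb E\,(Y-W^\top Z)(Y-W^\top Z)^\top\preceq C\delta\,\mathrm{Id}.$$
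*In particular, if $\Sigma$ is known, some random menu has loss at most $C\sqrt{\kappa_0h}\,\log I$, where $\kappa_0=\max_i\Sigma_{ii}\cdot\max_i\Omega_{ii}$.*

The last bound allows strong common factors in tastes, since $\kappa_0$ can stay bounded while $\kappa$ grows with $I$. The proof of Theorem 2 goes further in three ways: it treats quadratic scores, removes the dependence on $I$, and selects one fixed menu.

## 5. Extensions

Throughout this section, $\Sigma=\mathrm{Id}$.

### 5.1. Customers Who Optimize Approximately

A reading of the purchase should remain valid when the customer leaves a little surplus on the table. Let $T=\sum_iV_i$ be her value for the whole catalog. Define
$$\mathcal R_\eta(I)=\inf_{p,\hat T}\ \mathbb E\max_{s\ \eta\text{-optimal}}\big(\hat T(s)-T\big)^2,$$
where the infimum is over fixed menus $p$ and functions $\hat T$ of the bundle.

**Theorem 3 (Fourth-root precision).** *For $0<\eta\le1$,*
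$$\frac{\eta\sqrt I}{50}\le\mathcal R_\eta(I)\le C\sqrt I\,\log I.$$

Separate selling and pure bundling have mean squared error at least $(1-2/\pi)I$, even with exact optimization. The statistic $T-\mathbb ET$ is the score of a common mean, for which $h=1/I$. Hence the power $\sqrt h$ in Theorem 2 cannot be improved by a method that tolerates a fixed optimization error.

### 5.2. Retaining Product-Level Information

Learning attributes well need not come at the expense of individual products.

**Proposition 2.** *In Example 1, suppose $\rho:=(512\sqrt h\log I)^{1/2}\le1$. There is a random menu with $\mathbb P(S_i\ne\mathbf 1\{V_i>\mu_i\})\le\rho$ for every $i$ and*
$$\mathbb E\operatorname{Cov}(V\mid p,S)\preceq\left(1-\tfrac2\pi\right)(\mathrm{Id}-\Pi)+C\sqrt\rho\,\mathrm{Id}.$$

As $\rho\to0$, this menu reaches the ceiling of Theorem 1 and is also fully efficient for the attributes. It changes only a vanishing share of the decisions made under separate selling at the means.

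### 5.3. Menu Size

Our menus are large, and some such complexity is unavoidable.

**Proposition 3.** *If a menu offers $J$ nonempty bundles, then $\mathbb E\operatorname{Var}(w^\top Z\mid S)\ge c/\log(J+2)$ for every unit vector $w$.*

A loss of $\ell$ therefore requires a number of bundles exponential in $1/\ell$, even for one mean parameter.

## 6. Conclusion

We have determined when bundle sales can match direct observation of well-conditioned Gaussian valuations: exactly when no single product's valuation is indispensable. With unrestricted means, every product is indispensable and efficiency is capped at $2/\pi$.

Some questions remain. For customers who optimize exactly, we do not determine whether $\sqrt h$ is the best possible power. Theorem 3 settles the power only for readings that tolerate errors. Our menus also rely on the usual assumption that a customer buys one alternative. It would be useful to know what is attainable when bundles can be combined, or when the price rule must have a short description.

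## Appendix A. Proofs

We use three standard facts.

- **(F1)** Suppose a density is $e^{-|y|^2/(2\delta)}$ times a log-concave function. Then $\operatorname{Var}H\le\delta\,\mathbb E|\nabla H|^2$ for locally Lipschitz $H$. If $H$ is $K$-Lipschitz, then $\mathbb Ee^{\lambda(H-\mathbb EH)}\le e^{\lambda^2\delta K^2/2}$ for all $\lambda$ (Bakry et al. 2014). This applies to $Z$ with $\delta=1$ when $\Sigma\preceq\mathrm{Id}$.
- **(F2)** A polynomial $f$ of degree at most two in Gaussian variables with $\mathbb Ef^2=1$ satisfies $\mathbb P(|f|>t)\le Ce^{-ct}$ (Janson 1997, Chapter 6).
- **(F3)** The standard normal distribution function satisfies $4\Phi(t)(1-\Phi(t))\ge e^{-2t^2/\pi}$ (Pólya 1949).

The labels in Lemma 1 are drawn together with the menu, independently of $V$. For each realization, $Y(S)$ is a function of $S$. The mean squared error of any estimate of $f$ based on $(Y,S)$ is therefore an upper bound on $\mathbb E\operatorname{Var}(f\mid p,S)$.

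### A.1. Proofs of Theorem 1 and Theorem 2(1)

Condition on $p$ and $V_{-i}$. The best bundle with product $i$ and the best bundle without it do not depend on $V_i$. Write $V_i=\mathbb E[V_i\mid V_{-i}]+\Omega_{ii}^{-1/2}\xi$ with $\xi$ standard normal. Then $S$ is a function of $S_i=\mathbf 1\{\xi>t\}$, for some $t\in(-\infty,\infty]$ determined by $(p,V_{-i})$.

Each score has the form
$$f=\mathbb E[f\mid V_{-i}]+\alpha\xi+\gamma(\xi^2-1)/\sqrt2,\tag{1}$$
where $\alpha$ and $\gamma$ are functions of $V_{-i}$. Its conditional variance is $\alpha^2+\gamma^2$. Its conditional covariance with $S_i$ is $\phi(t)(\alpha+\gamma t/\sqrt2)$, where $\phi=\Phi'$. The variance explained by $S_i$ is thus $G(t)(\alpha+\gamma t/\sqrt2)^2$, where by (F3)
$$G(t):=\frac{\phi(t)^2}{\Phi(t)(1-\Phi(t))}\le\frac2\pi e^{-(1-2/\pi)t^2}.\tag{2}$$
Nothing is explained when $t=\infty$. By Cauchy–Schwarz, the explained fraction is at most
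$$\max_t\ \frac2\pi\Big(1+\frac{t^2}2\Big)e^{-(1-2/\pi)t^2}=\frac{e^{1-4/\pi}}{\pi-2}=0.6665\ldots<\frac23.$$
Hence
$$\mathbb E\operatorname{Var}(f\mid p,S)\ge\mathbb E\operatorname{Var}(f\mid p,S,V_{-i})\ge\tfrac13\,\mathbb E\operatorname{Var}(f\mid V_{-i}),$$
which proves Theorem 2(1).

For Theorem 1, take $f=\xi=\Omega_{ii}^{-1/2}(\Omega Z)_i$. Then $\epsilon\le\mathbb EG(t)\le2/\pi$. By (2), equality forces $t=0$ almost surely, so that $S_i=\mathbf 1\{(\Omega Z)_i>0\}$ for all $i$. For almost every menu, the closed convex choice regions then coincide with the $2^I$ cones cut out by the signs of $\Omega z$.

Let $e_i$ be the $i$th unit vector and let $s_i=0$. The cones of $s$ and $s+e_i$ share a facet in the hyperplane $(\Omega z)_i=0$. Indifference on this facet gives $\mu_i+z_i=p(s+e_i)-p(s)$. The two hyperplanes must agree, so row $i$ of $\Omega$ is a multiple of $e_i^\top$ and $p(s+e_i)-p(s)=\mu_i$. Conversely, independence and separate selling at the means give $\epsilon=G(0)=2/\pi$. ∎

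### A.2. Proof of Lemma 1

**Step 1: item prices.** Let $\beta=1/(4L)$. For $|x|\le a$, define
$$F_x(z)=\exp\Big(-xL+\beta\int_{-\infty}^zg_x\Big)=e^{x\bar z}F_0(z).$$
In the sense of distributions,
$$q_x:=\frac{F_x''-\beta F_x'}\beta=F_x\,\big(dg_x-\beta g_x(1-g_x)\,dz\big).$$
This is a nonnegative measure on $[-L,L]$. Indeed, the jumps of $g_x$ are nonnegative, and for $0<|z|<L$ we have $g_x'=\beta\rho\ge\beta g_x(1-g_x)$. We claim that
$$\int e^{\beta(z-\tau)_+}\,q_x(d\tau)=F_x(z).\tag{3}$$
Both sides solve $F''-\beta F'=\beta q_x$, so they differ by $c_1+c_2e^{\beta z}$. Both are constant for $z<-L$, so $c_2=0$. Both are multiples of $e^{\beta z}$ for $z>L$, so $c_1=0$. In particular, $q_x$ has mass $e^{-xL}$.

**Step 2: the menu.** Let $\nu(dy,d\tau)=Q(dy)\prod_iq_{x_i(y)}(d\tau_i)$, a finite measure. Draw a Poisson process of plans $(y,\tau,t)$ with intensity $\nu\otimes dt$ on $t>0$. Such a plan has label $y$, fee $\beta^{-1}\log t$, and item prices $\mu+\tau$. Put
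$$\tilde p(s)=\min_{\text{plans}}\big\{\beta^{-1}\log t+s^\top(\mu+\tau)\big\},\qquad p(s)=\tilde p(s)-\tilde p(0).$$
The fees tend to infinity and $\tau$ is bounded, so each minimum is attained, almost surely by one plan. Let $Y(s)$ be that plan's label.

**Step 3: the chosen plan.** Under a given plan, the best surplus at valuation $\mu+z$ is $-\beta^{-1}\log t'$, where
$$t'=t\exp\Big(-\beta\sum_i(z_i-\tau_i)_+\Big).$$
Exchanging the maxima over bundles and plans shows that $Y(S)$ is the label of the plan with the smallest $t'$. By the Poisson mapping theorem, the points $(y,\tau,t')$ form a Poisson process with intensity $\nu_z\otimes dt'$, where $\nu_z=e^{\beta\sum_i(z_i-\tau_i)_+}\nu$. Let $m$ be the mass of $\nu_z$. Ordered by $t'$, the marks $(y,\tau)$ are i.i.d. with law $\nu_z/m$ and are independent of the times.

By (3), the $y$-marginal of $\nu_z$ is $\prod_iF_0(z_i)\cdot e^{x(y)^\top\bar z}Q(dy)$. This proves (a).

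Given $y$, the $\tau_i$ are independent. If no $z_i$ lies in $\{0,\pm L\}$, then $S_i=\mathbf 1\{\tau_i<z_i\}$ almost surely. Differentiating (3) shows that this event has probability $F_x'(z_i)/(\beta F_x(z_i))=g_x(z_i)$, with $x=x_i(y)$. This proves (b).

If $s$ is $\eta$-optimal, its cheapest plan has $t'\le e^{\beta\eta}t_1'$, where $t_1'$ is the first time. The number of such plans is independent of the marks and has mean $1+(e^{\beta\eta}-1)\,m\,\mathbb Et_1'=e^{\beta\eta}$. Bounding the maximum by the sum over these plans proves (c). ∎

### A.3. Proof of Proposition 1

Note that $a\delta=2L\sqrt b$. Let
$$K=\{y:\|y\|_\infty\le2L,\ \|Wy\|_\infty\le2L\sqrt b\}.$$
Apply Lemma 1 with $x(y)=Wy/\delta$ on $K$ and $Q(dy)=\mathbf 1_K(y)e^{-|y|^2/(2\delta)}dy$. Given $Z$, the label has law $\mathcal N(W^\top\bar Z,\delta\,\mathrm{Id})$ conditioned on $K$.

Let $Y^0=W^\top Z+\sqrt\delta N$, where $N$ is an independent standard normal vector. We can couple $Y$ with $Y^0$ so that they agree whenever $Z=\bar Z$ and $Y^0\in K$. Since $Y^0\sim\mathcal N(0,(1+\delta)\mathrm{Id})$ and $k\le I$, the exceptional event has probability at most $2Ie^{-L^2/2}+4Ie^{-L^2}\le6I^{-7}$.

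In any unit direction, the nonexceptional event contributes at most $\delta$ to the mean squared error. The exceptional event contributes at most $C/I$, by $|Y|^2\le4L^2I$ and Cauchy–Schwarz. A column $w$ of $W$ satisfies $1=(w^\top\Sigma w)^{1/2}\le\sum_i|w_i|\le I\sqrt b$, so $1/I\le\delta$. This proves the matrix bound.

For the last claim, rescale so that $\max_i\Sigma_{ii}=1$, and let the coordinates of $W^\top Z$ be an orthonormal basis of $\mathcal F$. Since $\operatorname{Var}(w^\top Z\mid V_{-i})=w_i^2/\Omega_{ii}$, we have $b\le\kappa_0h$. Take $\rho=1$. If $\delta>1$, the claim is trivial. ∎

### A.4. Proof of Theorem 2(2)

Here constants may depend on $(k,\kappa)$. Rescale so that $\kappa^{-1}\mathrm{Id}\preceq\Sigma\preceq\mathrm{Id}$. Since losses are at most one, we may assume that $h$ is small. Set $\Lambda=\log(1/h)$, $L^2=12\Lambda$, and $\rho=1$.

**Step 1: coefficients.** Let $f=(f_1,\dots,f_k)$ be an orthonormal basis of $\mathcal F$. Write $f_j(z)=f_j(0)+w_j^\top z+\frac12z^\top A_jz$ with $A_j$ symmetric, and put $b_i=\sum_j(w_{ji}^2+|A_je_i|^2)$. By (1),
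$$\kappa^{-1}(w_{ji}^2+|A_je_i|^2)\le\mathbb E(\partial_if_j)^2=\Omega_{ii}\,\mathbb E(\alpha^2+2\gamma^2)\le2\kappa h.$$
Also $1=\operatorname{Var}f_j=w_j^\top\Sigma w_j+\frac12\operatorname{tr}\big((A_j\Sigma)^2\big)$. Therefore
$$b_i\le b:=2k\kappa^2h,\qquad\sum_ib_i\le2k\kappa^2.\tag{4}$$

**Step 2: clipping.** Put $\bar f(z)=f(\bar z)-\mathbb Ef(\bar Z)$ and $P_z=\operatorname{diag}(\mathbf 1\{|z_i|<L\})$. Then
$$\nabla(\bar f_j-f_j)=P_zA_j(\bar z-z)-(\mathrm{Id}-P_z)\nabla f_j.$$
We have $\mathbb P(|Z_i|\ge L)\le2h^6$. Applying (F1) to the odd functions $(A_j(\bar z-z))_i$ bounds the second moment of the first term by $Ch^6$. Cauchy–Schwarz bounds that of the second by $Ch^3\sum_i\mathbb E(\partial_if_j)^2\le Ch^3$, since each $\partial_if_j$ is Gaussian. Applying (F1) once more gives
$$\mathbb E|\bar f-f|^2\le Ch^3.\tag{5}$$
By (5) and (F2), we can choose $R=C\Lambda$ with $R^2\ge8k$ and $\mathbb P(|\bar f|>R/2)\le Ch^3$.

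**Step 3: an ideal report.** Set $\delta=96kR\Lambda\sqrt b/a^2$. This is of order $\sqrt h\,\Lambda^3$, and we may assume it is at most one. With $|A|=(A^2)^{1/2}$, define for $|y|\le R$
$$m_y=\frac1\delta\sum_jy_jw_j,\qquad K_y=\frac1\delta\sum_j\big(R|A_j|+y_jA_j\big)\succeq0.$$
Consider labels $(y,x)\in\mathbb R^k\times\mathbb R^I$ with measure
$$Q_0(dy,dx)=\mathbf 1\{|y|\le R\}\exp\Big(\frac{y^\top\bar f(0)}\delta-\frac{|y|^2}{2\delta}\Big)dy\ \mathcal N(m_y,K_y)(dx).$$
Let the *ideal law* given $Z=z$ be proportional to $e^{x^\top\bar z}Q_0$. Integrating out $x$ produces the factor $\exp(m_y^\top\bar z+\frac12\bar z^\top K_y\bar z)$, in which the terms involving $|A_j|$ do not depend on $y$. So under the ideal law:

- $y$ has law $\mathcal N(\bar f(z),\delta\,\mathrm{Id})$ conditioned on $|y|\le R$;
- given $y$, the vector $x$ has law $\mathcal N(m_y+K_y\bar z,\,K_y)$.

**Step 4: the constraint rarely binds.** If $b_i=0$, then $x_i=0$. Otherwise put $\sigma_i=3kR\sqrt{b_i}/\delta$, and note that $\sigma_i\le a/2\le1$.

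The conditional mean of $x_i$ is bounded in absolute value by $R/\delta$ times the sum of the $3k$ terms $|w_{ji}|$, $|(A_j\bar Z)_i|$, and $|(|A_j|\bar Z)_i|$. The first kind is at most $\sqrt{b_i}$. The others are absolute values of odd $\sqrt{b_i}$-Lipschitz functions of $Z$. By (F1), the mean exceeds $a/2$ in absolute value with probability at most $4ke^{-a^2/(8\sigma_i^2)}$. The conditional variance of $x_i$ is $(K_y)_{ii}\le\sigma_i$. Hence
$$\mathbb P(|x_i|>a)\le6k\,e^{-a^2/(8\sigma_i)}=6k\,e^{-4\Lambda\sqrt{b/b_i}}\le6kh^4\,\frac{b_i}b.$$
Summing over $i$ and using (4) gives $\mathbb P(\|x\|_\infty>a)\le Ch^3$.

**Step 5: the menu.** Apply Lemma 1 to the restriction of $Q_0$ to $\{\|x\|_\infty\le a\}$, which is nonzero by Step 4. Given $Z$, the actual label has the ideal law conditioned on this event. The two labels can thus be coupled to agree except with probability $Ch^3$.

When $|\bar f(z)|\le R/2$, the Gaussian $\mathcal N(\bar f(z),\delta\,\mathrm{Id})$ gives mass at least $1/2$ to $\{|y|\le R\}$. The ideal report then has $\mathbb E[|y-\bar f|^2\mid Z=z]\le2k\delta$. The exceptional events have total probability at most $Ch^3$. They contribute at most $Ch$ to the mean squared error, because $|y|\le R$ and $\mathbb E|f|^4\le C$.

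Together with (5), this gives $\mathbb E|y-f|^2\le C\delta$ for the actual report. Some realization of the menu and its labels does at least as well as this average. Its loss is at most $C\delta$. ∎

### A.5. Proof of Theorem 2(3)

Rescale as in A.4 and assume that $h$ is small in terms of $\kappa$. Write $\mathcal F=\{v^\top B^\top Z:v\in\mathbb R^k\}$, where $B$ has orthonormal columns. For $w=Bv$,
$$w_i^2/\kappa\le w_i^2/\Omega_{ii}\le h\,w^\top\Sigma w\le h|w|^2.$$
So the rows of $B$ have squared norm at most $b:=\kappa h$. Set $\rho=1$, $L^2=4\log(1/b)$, and $\delta=3L\sqrt b/a=192\sqrt b\log(1/b)$.

**Step 1: a soft constraint.** Define
$$\omega(u)=\min\{1,(2|u|/a-1)_+\},\qquad\psi(u)=\int_0^u(1-\omega),\qquad\chi(u)=L\int_0^{|u|}\omega.$$
Then $|\psi|\le a$. With $u=By/\delta$, apply Lemma 1 to
$$x_i(y)=\psi(u_i),\qquad Q(dy)=\exp\Big(-\frac{|y|^2}{2\delta}-\sum_i\chi(u_i)\Big)dy.$$
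The conditional density $\pi(y\mid z)$ of the label satisfies
$$\delta\nabla_y\log\pi=B^\top(\bar z-r)-y,\qquad r_i=(\bar z_i+L\operatorname{sgn}u_i)\,\omega(u_i).\tag{6}$$
We have $0\le\partial r_i/\partial u_i\le(4L/a)\mathbf 1\{|u_i|>a/2\}$ almost everywhere. Hence (F1) applies to $\pi(\cdot\mid z)$ with parameter $\delta$. Moreover, $(Z,Y)$ and $(-Z,-Y)$ have the same law.

**Step 2: joint concentration.** For Lipschitz $H(z,y)$, let $m(z)=\mathbb E[H\mid Z=z]$. Its derivative in a unit direction $\xi$ is, almost everywhere,
$$\mathbb E[\xi^\top\nabla_zH\mid z]+\operatorname{Cov}\Big(H,\ \sum_i\xi_i\mathbf 1\{|z_i|<L\}\psi(u_i)\ \Big|\ z\Big).$$
The sum is $\delta^{-1}$-Lipschitz in $y$. By (F1) and Cauchy–Schwarz, the covariance is at most $(\mathbb E[|\nabla_yH|^2\mid z])^{1/2}$ in absolute value. Applying (F1) first given $Z$, and then to $m(Z)$, yields
$$\operatorname{Var}H\le2\,\mathbb E|\nabla_zH|^2+3\,\mathbb E|\nabla_yH|^2.\tag{7}$$
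If $H$ has Lipschitz constants $K_1$ in $z$ and $K_2$ in $y$, the same two applications yield
$$\mathbb P(|H-\mathbb EH|>t)\le2\exp\Big(-\frac{t^2}{4(K_1+K_2)^2}\Big).\tag{8}$$
Taking $H=(By)_i$, which has mean zero, gives $\mathbb P(|u_i|>a/2)\le2e^{-9L^2/16}\le2b^2$. Also $\mathbb P(|Z_i|>L)\le2b^2$.

**Step 3: the error.** Let $\Delta=Y-B^\top Z$. For a unit vector $v$ and $w=Bv$, equation (6) gives
$$v^\top\Delta=-\delta\,v^\top\nabla_y\log\pi-H,\qquad H=\sum_iw_i(Z_i-\bar Z_i+r_i).$$
By integration by parts in $y$, the first term has second moment
$$\delta+\sum_iw_i^2\,\mathbb E\frac{\partial r_i}{\partial u_i}\le\delta+\frac{8Lb^2}a\le2\delta.$$
The function $H$ is odd, so it has mean zero. We have $|\partial_{z_i}H|\le|w_i|$, and this derivative vanishes unless $|z_i|>L$ or $|u_i|>a/2$. Thus $\mathbb E|\nabla_zH|^2\le4b^2$. Similarly,
$$\mathbb E|\nabla_yH|^2\le\Big(\frac{4L}{a\delta}\Big)^2\,2b^2\le4b.$$
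By (7), $\mathbb EH^2\le20b\le\delta$. Therefore $\mathbb E\Delta\Delta^\top\preceq6\delta\,\mathrm{Id}$.

**Step 4: one fixed menu.** Write $\Delta(z,\mathcal P)$ to show the dependence on the Poisson process $\mathcal P$ of plans. Let $M=\mathbb E[\Delta\Delta^\top\mid\mathcal P]$. The realized menu has loss at most $\kappa\|M\|$, where $\|\cdot\|$ is the operator norm. Step 3 gives $\mathbb E\|M\|\le\mathbb E\operatorname{tr}M\le6k\delta$.

For large $k$, we show that $M$ concentrates. With independent copies $Z'$ and $\mathcal P'$, the Frobenius norm satisfies
$$\mathbb E\|M-\mathbb EM\|_F^2=\mathbb E\big[\Delta(Z,\mathcal P)^\top\Delta(Z',\mathcal P)\big]^2-\mathbb E\big[\Delta(Z,\mathcal P)^\top\Delta(Z',\mathcal P')\big]^2.\tag{9}$$
Put $R=\frac14\sqrt{k/\kappa}$. For small $h$, we have $\mathbb E|\Delta|\le\sqrt{6k\delta}\le R/2$. By (8), $\mathbb P(|\Delta|>R)\le2e^{-ck/\kappa}$ and $\mathbb E|\Delta|^8\le Ck^4$.

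Define $\tilde\Delta(z,\mathcal P)$ like $\Delta$, but using the best plan among those whose labels lie within $R$ of $B^\top z$. Then $|\tilde\Delta|\le R$, and $\tilde\Delta=\Delta$ whenever $|\Delta|\le R$. By Cauchy–Schwarz, replacing $\Delta$ with $\tilde\Delta$ changes each term of (9) by at most $Ck^2e^{-ck/\kappa}$.

If $|B^\top(z-z')|>2R$, then $\tilde\Delta(z,\mathcal P)$ and $\tilde\Delta(z',\mathcal P)$ depend on disjoint parts of $\mathcal P$ and are independent. Such pairs contribute equally to the two terms. The remaining pairs have probability at most $\mathbb P(\chi_k^2\le k/8)\le e^{-k/2}$, because $B^\top(Z-Z')$ has covariance at least $2\,\mathrm{Id}/\kappa$. So (9) is at most $Ck^2e^{-ck/\kappa}$, and
$$\mathbb E\|M\|\le\min\big\{6k\delta,\ 6\delta+Cke^{-ck/\kappa}\big\}\le C_\kappa\,\delta\log(1/\delta).$$
Some realization of $\mathcal P$ meets this bound. ∎

### A.6. Proof of Theorem 3

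**Upper bound.** Apply Proposition 1 with $W=\mathbf 1/\sqrt I$ and $\rho=1$, and set $\hat T(s)=\mathbf 1^\top\mu+\sqrt I\,Y(s)$. Applying Lemma 1(c) at each valuation shows that the risk, averaged over menus, is at most $e^{\eta/(4L)}C\delta I\le C\sqrt I\log I$. Some fixed menu does as well. If $\delta>1$, the constant estimate $\mathbf 1^\top\mu$ suffices.

**Lower bound.** Fix $(p,\hat T)$ with risk $\mathcal R$. Let $d^2=\eta\sqrt I/4$ and $V'=V+(d/I)\mathbf 1$, and let $S'$ be the optimal bundle at $V'$. The laws of $V$ and $V'$ are at total variation distance at most $d/\sqrt{2\pi I}\le0.2$.

Since $S'$ is optimal at $V'$, its surplus shortfall at $V$ is at most $(d/I)\,\mathbf 1^\top(S'-S)$. The expectation of this bound is at most $d^2/\sqrt{2\pi I}\le0.1\eta$. By Markov's inequality, $S'$ is $\eta$-optimal at $V$ with probability at least $0.9$.

Call a valuation *good* if every $\eta$-optimal bundle gives an error smaller than $d/2$. Then $V$ fails to be good with probability at most $4\mathcal R/d^2$, and $V'$ fails with probability at most $4\mathcal R/d^2+0.2$. The totals of $V$ and $V'$ differ by $d$. They therefore cannot both be good when $S'$ is $\eta$-optimal at $V$. Hence $8\mathcal R/d^2+0.3\ge1$, which gives $\mathcal R\ge\eta\sqrt I/50$. ∎

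### A.7. Proof of Proposition 2

Apply Proposition 1 with $WW^\top=\Pi$. Here $b=h$ and $\delta=\rho$. The first claim follows from Lemma 1(b).

Let $\hat S_i=S_i-4Lx_i(Y)$. Then
$$\hat S_i-\mathbf 1\{Z_i>0\}=\big[S_i-g_{x_i(Y)}(Z_i)\big]+\big[g_0(Z_i)-\mathbf 1\{Z_i>0\}\big]-4Lx_i(Y)\mathbf 1\{|Z_i|\ge L\}.$$
Given $(Z,Y)$, the first terms are independent and centered, with variances at most $\rho$. The second terms are independent, centered, and bounded by $\rho$. The third terms form a vector with expected squared norm at most $2\rho^2I^{-7}$. The left side therefore has mean square at most $C\rho$ in every unit direction.

Estimate $Z$ by $WY+\sqrt{2/\pi}\,(\mathrm{Id}-\Pi)(2\hat S-\mathbf 1)$. The vector $Z-\sqrt{2/\pi}\operatorname{sgn}Z$ has covariance $(1-2/\pi)\mathrm{Id}$. So the root mean squared error in a unit direction $w$ is at most
$$\sqrt{1-2/\pi}\ |(\mathrm{Id}-\Pi)w|+C\sqrt\rho.$$
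Squaring proves the second claim. ∎

### A.8. Proof of Proposition 3

Fix an offered bundle $s$, possibly empty. Let $\pi_s$ be the law of $Z$ given $S=s$, and let $m_s$ be its mean. Let $\xi^+$ keep the coordinates of $w$ with $w_i(2s_i-1)>0$ and set the others to zero. Put $\xi^-=\xi^+-w$. Moving in either direction preserves the choice $s$. Both vectors have norm at most one, and one of them, $\xi$, has $|w^\top\xi|\ge1/2$.

Translate $\pi_s$ by $t\xi$, where $t=1/(8\sqrt{1+|m_s|^2})$. The translate is supported in the same choice region. Its Kullback–Leibler divergence from $\pi_s$ is therefore
$$t\,\xi^\top m_s+t^2|\xi|^2/2\le17/128.$$
By Pinsker's inequality, the total variation distance is below $1/2$.

Under the two laws, $w^\top Z$ has the same variance $\sigma_s^2$ and means at least $t/2$ apart. Chebyshev's inequality at the midpoint shows that the distance is at least $1-32\sigma_s^2/t^2$. Hence $\sigma_s^2\ge c/(1+|m_s|^2)$.

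Finally, Jensen's inequality gives
$$\mathbb P(S=s)\,e^{|m_s|^2}\le\mathbb Ee^{m_s^\top Z}=e^{|m_s|^2/2}.$$
So $|m_s|^2\le2\log(1/\mathbb P(S=s))$, and thus $\mathbb E|m_S|^2\le2\log(J+1)$. A second application of Jensen's inequality yields $\mathbb E\sigma_S^2\ge c/(1+2\log(J+1))$. ∎
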